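\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\CA}{\textsc{CheckedAnswer}}
\newcommand{\EP}{\textsc{EverlastingPool}}
\newcommand{\EW}{\textsc{EverlastingWindow}}
\newcommand{\EV}{\textsc{EverlastingValidation}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{Forking Paths in an Everlasting Database:\\ The Exact Price of Limited Adaptivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

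\begin{document}
\maketitle

\begin{abstract}
An everlasting database answers an unending stream of statistical queries, remains valid under arbitrary adaptivity, and pays for new samples by charging its users. Woodworth, Feldman, Rosset and Srebro priced non-adaptive and fully adaptive use, and left open what a slightly adaptive user should pay. We answer this question for an analysis whose $M$ queries can follow at most $F$ different paths. At accuracy $\tau$, a union bound gives a price of order $\ln(FM)/\tau^2$. We show that the optimal price is \emph{sublinear} in $\ln F$. For every fixed $\tau<1/2$ it equals
\[
(1+o(1))\,\frac{\ln F}{2\tau\,\ln(\ln F/\ln M)}
\qquad\text{whenever }\ \ln M\ll \ln F\le\sqrt M .
\]
The lower bound holds for every valid mechanism. The matching mechanism knows neither $F$ nor $M$, and obtains its saving by continuing to use samples after they have been overfit. A second mechanism gives this saving, up to a factor depending on $\tau$, to each user separately, without knowing who made which query.
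\end{abstract}

\section{Introduction}

Suppose an analyst builds a predictor by forward selection. At each step she submits many candidate models to a validation server, reads their estimated losses, and decides which one to extend. She makes a very large number of queries but comparatively few decisions. How much data does the server need in order to give her accurate answers, and what should she be charged?

Woodworth, Feldman, Rosset and Srebro \cite{WFRS18} introduced a framework for such questions. Their database answers every query to within $\tau$ however the queries are chosen, and it buys new samples with the fees it collects. Under their mechanism, \EV, $M$ non-adaptive queries cost $O(\log M)$, and $M$ queries that depend arbitrarily on one another cost $\tilde O(\sqrt M)$. Both rates are essentially optimal. Our analyst falls in the exponential gap between them. Woodworth et al.\ close by asking what ``slightly adaptive'' users would be charged, and whether a database could keep its old samples when it buys new ones.

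A classical way to quantify adaptivity is to count the query sequences that the analyst might have produced, her \emph{forking paths} \cite{GL14}. If there are $F$ paths, a Bonferroni correction over all of them shows that $O(\ln(FM)/\tau^2)$ samples suffice, and the same argument bounds her bill under \EV. In other words, every yes-or-no decision costs a fixed number of samples. Bounds based on description length and mutual information have the same form, and they are tight for the empirical mean. It is natural to expect that a linear price is the best possible.

We show that it is not, and we determine the optimal price including its leading constant. Write
\[
\Phi_M(h)=\frac{h}{\ln(e+h/\ln M)} .
\]
For any fixed accuracy $\tau<1/2$ and any $\eps>0$, our results are as follows.
\begin{description}[itemsep=2pt,topsep=3pt]
\item[Cost of Forking Paths] The mechanism \EP\ is valid under arbitrary adaptivity, sustains itself, and charges non-adaptive users $O(\log M)$. If the first $M$ queries have at most $F$ paths, then with high probability they cost at most $\frac{1+\eps}{2\tau}\Phi_M(\ln F)+O(\log M)$ in total.
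\item[Optimality] If $\ln M\ll\ln F\le\sqrt M$, every valid mechanism can be forced to buy $\frac{1-\eps}{2\tau}\Phi_M(\ln F)$ samples, even if it is told $F$ and $M$.
\item[Cost for Individual Users] The mechanism \EW\ charges $O(\Phi_{M'}(\ln F)+\log M)$ to any user who makes $M$ of the first $M'$ queries and has at most $F$ paths, whatever the other users do. It also retains the $O(\log M)$ and $\tilde O(\sqrt M)$ guarantees of \cite{WFRS18}.
\end{description}
For example, an analysis that takes $I$ binary decisions over $M$ queries, with $I^2\le M\le\mathrm{poly}(I)$, has optimal price $(1+o(1))\,I/(2\tau\log_2 I)$. The cost per decision tends to zero.

The saving comes from keeping old samples, so the two questions of Woodworth et al.\ are closely linked. \EP\ answers from a reweighted pool of samples. It adds a block to the pool only after the analyst has exhibited a region of probability about $2\tau$ that almost all of the pool avoids. Part of the new block lands in this region, so the analyst's next region must be different. After $k$ blocks, her queries determine, for a $2\tau$ fraction of the pool, the block in which each sample was bought. This takes $\ln k$ nats per sample, and she has only $\ln F$ nats to spend.

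\paragraph{Relationship to prior work}
For unrestricted analysts, differential privacy gives $\tilde O(\sqrt M/\tau^2)$ samples \cite{DFHPRR15a,BNSSSU16}. Gribelyuk et al.\ \cite{GLLMWYZ26} recently improved this to $\tilde O(\sqrt M/\tau+1/\tau^2)$, which matches the lower bounds of \cite{HU14,SU15} up to logarithmic factors. These bounds do not improve when the analyst has few paths. Bounds that do improve come from description length and max-information \cite{DFHPRR15b,BH15}, from mutual information \cite{RZ16,XR17}, and from restrictions on the analyst's dynamics \cite{ZH19}. Given only a bound on the number of paths, the information-based methods use $\Theta(\ln(FM)/\tau^2)$ samples. We know of no earlier bound that is sublinear in $\ln F$ for $M\ge\ln^2F$. Marchant and Rubinstein \cite{MR25} analyze growing datasets through differential privacy, with growth that is not controlled by the mechanism.

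On the lower bound side, the attack of Hardt and Ullman \cite{HU14} identifies $n$ samples one at a time and so has $n^{O(n)}$ paths. It implicitly gives $\Omega(\ln F/\ln\ln F)$ at constant accuracy when $M$ is large enough. Our upper bound shows that the $\ln\ln F$ in this denominator cannot be removed. Our lower bound supplies the exact constant and the dependence on $M$. We discuss the origins of our techniques at the ends of Sections \ref{sec:pool}--\ref{sec:window}.

\section{Model formulation}

We use the model of \cite{WFRS18}. Fix $\tau\in(0,1/2)$ and $\beta\in(0,1)$. A database can buy independent samples from an unknown distribution $\D$ on $\X$, at unit cost. At step $i$ it receives a query $q_i:\X\to[0,1]$, may buy samples, returns an answer $a_i$, and charges a price $p_i\ge0$. We write $\D(q)$ for the mean of $q$ under $\D$ and $S(q)$ for its average over a dataset $S$. Datasets are counted with multiplicity. The interval $[c-r,c+r]$ is written $[c\pm r]$.

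Each query is a function of the earlier queries, answers and prices, and of the analysts' coins $\omega$. The coins are independent of the samples and of the database's randomness. These querying rules may depend on $\D$, and the database does not know them. A mechanism is \textbf{valid} if, for every $\D$ and all querying rules,
\[
\Prob{\forall i\ \ \abs{a_i-\D(q_i)}\le\tau}\ge1-\beta .
\]
Its revenue after $M$ steps is $\Pi_M=\sum_{i\le M}p_i$. It is \textbf{self-sustaining} with initial budget $\Gamma$ if, for every $M$, it buys at most $\Gamma+\Pi_M$ samples in the first $M$ steps.

A \textbf{user} is a fixed set of indices $u_1<\dots<u_M$, unknown to the database, and her cost is $\sum_jp_{u_j}$. She has \textbf{at most $F$ paths} if, for each $\omega$, the sequence $(q_{u_1},\dots,q_{u_M})$ takes at most $F$ values as the answers and prices range over all possibilities. Thus a user who takes $I$ binary decisions has at most $2^I$ paths, even if each decision depends on everything the database has told anyone. A user is \textbf{non-adaptive} if $F=1$. She is \textbf{autonomous} if her queries depend only on $\omega$ and on her own earlier queries, answers and prices. When bounding a user's cost we condition on $\omega$.

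Two pieces of notation recur. First, let
\begin{equation}\label{eq:ell}
\ell_i=\ln(20i^3/\beta),\qquad\text{so that}\qquad \sum_{i\ge1}i\,e^{-\ell_i}\le\beta/12 .
\end{equation}
Second, let $\psi(w)=w/\ln(e+w)$, so that $\Phi_M(h)=\ln M\cdot\psi(h/\ln M)$ for $M\ge2$. The function $\psi$ is increasing and concave on $[0,\infty)$, with $\psi(w)\le w$ (Appendix \ref{app:facts}). In particular $\Phi_M(h+h')\le\Phi_M(h)+h'$.

\section{\CA}\label{sec:check}

Both of our mechanisms obtain validity from one subroutine, which checks a guess against a small secret dataset $V$. It has a tolerance $\gamma\le\tau$ and a fixed non-decreasing sequence of integer sizes $v_i\ge\ell_i/(2\gamma^2)$.

A \emph{guess} for $q_i$ is a finite union $G_i$ of closed intervals. Let $G_i^+$ be the set of points within distance $2\gamma$ of $G_i$. The calling mechanism gives each connected component of $G_i^+$ a \emph{label}, which must be within $\tau$ of every point of that component. The caller may compute guesses, labels and prices in any way, provided that it accesses $V$ only through the outputs of the subroutine.

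\begin{algorithm}[H]
\caption{\CA$(q_i,G_i)$, with $V$ initially empty}
\begin{algorithmic}[1]
\STATE Buy samples until $\abs V=v_i$, and let $z_i=V(q_i)$
\IF{$z_i$ is within distance $\gamma$ of $G_i$}
\STATE \textbf{Output:} the label of the component of $G_i^+$ that contains $z_i$
\ELSE
\STATE \textbf{Output:} $z_i$. Report a \textbf{miss} and empty $V$
\ENDIF
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:check}
For any caller and any querying rules, with probability at least $1-\beta/6$ we have $\abs{z_i-\D(q_i)}\le\gamma$ for all $i$. On this event every output is within $\tau$ of $\D(q_i)$, and at every miss the closed segment between $z_i$ and $\D(q_i)$ is disjoint from $G_i$.
\end{lemma}

The reason is that, until a miss occurs, the outputs could have been computed from $\D$ without looking at $V$. The proof is in Appendix \ref{app:check}. The lemma lets us combine several ways of guessing, since a miss occurs only when all of them are wrong. Each miss costs $O(\log i)$ fresh samples. What remains is to find guesses that an analyst with few paths can rarely defeat.

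\section{\EP\ and pricing}\label{sec:pool}

\EP\ guesses with two intervals. A narrow one is centered at the average over a small dataset $S$, and it protects non-adaptive users. A wide one is centered at a weighted average over a pool $P$, shrunk towards $1/2$ by the factor $1-\alpha$, where $\alpha\approx2\tau$. The shrinkage allows an $\alpha$ fraction of the population to be entirely unrepresented in the pool. After a miss the weights receive a multiplicative update, and most of the surcharge for the miss goes into a fund $b$. When reweighting has failed often enough, the fund is spent on a new block of samples and the current \emph{stage} ends. No sample ever leaves the pool.

\begin{algorithm}[H]
\caption{\EP$(\tau,\beta,\eps)$, for $0<\eps\le1/10$}
\begin{algorithmic}[1]
\STATE Set $\gamma=\eps\tau/6$, \ $\alpha=2\tau-12\gamma$, \ $K=\lceil1/\eps\rceil$, \ $v_i=\lceil\ell_i/(2\gamma^2)\rceil$, \ $\Gamma=3+\ell_1/\gamma^2$
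\STATE Buy one sample to form $P$. Let $w$ be uniform on $P$, and let $r=b=0$ and $S=\emptyset$
\FOR{each query $q_1,q_2,\dots$}
\STATE Buy samples until $\abs S=v_i$, and let $c_i=\frac12+(1-\alpha)\,w(q_i-\frac12)$
\STATE Let $G_i=[c_i\pm(\tau-5\gamma)]\cup[S(q_i)\pm\gamma]$, and label each component of $G_i^+$ by its midpoint
\STATE \textbf{Output:} $a_i=\CA(q_i,G_i)$. Charge the fee $3/(\gamma^2i)$
\IF{a miss is reported}
\STATE Charge the surcharge $(K+1)v_i$. Set $b\gets b+Kv_i$ and $r\gets r+1$
\STATE Let $g=\mathrm{sign}(a_i-c_i)\,(q_i-\frac12)$. Multiply each $w(x)$ by $e^{4\gamma g(x)}$ and normalize
\IF{$e^{-2\gamma^2r}\abs P\le\gamma b$}
\STATE End the stage: buy $b$ samples, add them to $P$, make $w$ uniform on $P$, and set $r=b=0$
\ENDIF
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Validity]\label{thm:valid}
\EP\ is valid.
\end{theorem}
\begin{proof}
The set $G_i^+$ is a union of two intervals of lengths $2\tau-6\gamma$ and $6\gamma$. Each component therefore has length at most $2\tau$, so its midpoint is a legal label, and Lemma \ref{lem:check} applies.
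\end{proof}

\begin{theorem}[Sustainability]
\EP\ is self-sustaining with initial budget $\Gamma$.
\end{theorem}
\begin{proof}
Each surcharge pays for the discarded copy of $V$ and for the deposit into the fund. The other purchases up to step $i$ are $S$, the current $V$, and the first sample of the pool. They total at most $1+2v_i\le\Gamma+3\gamma^{-2}\ln i$, which the initial budget and the fees cover.
\end{proof}

\begin{theorem}[Cost for non-adaptive users]
For any querying rules, with probability at least $1-\beta$ a non-adaptive user with $M$ queries pays at most $108(1+\ln M)/(\eps\tau)^2$.
\end{theorem}
\begin{proof}
By Hoeffding's inequality and \eqref{eq:ell}, with probability at least $1-\beta/6$ each of her queries has $\D(q_i)\in[S(q_i)\pm\gamma]$. If the event of Lemma \ref{lem:check} also holds, none of her queries is a miss. She then pays $\sum_j3/(\gamma^2u_j)\le3\gamma^{-2}(1+\ln M)$.
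\end{proof}

The cost of adaptivity rests on two lemmas. Consider a finished stage whose updates used the functions $g_1,\dots,g_r$, and let $f=\frac1r\sum_lg_l$. Define the \emph{hole} of the stage to be
\[
H=\{x:f(x)\ge\theta\},\qquad\text{where }\ \theta=\max\{u:\D(f\ge u)\ge\alpha\}.
\]
Then $\D(H)\ge\alpha$, and $H$ is determined by $\D$ and the signed queries. The first lemma justifies the name.

\begin{lemma}\label{lem:hole}
On the event of Lemma \ref{lem:check}, if a stage ends with the purchase of $b$ samples, then at most $\gamma b$ points of the pool used during that stage lie in its hole.
\end{lemma}

Let $X=(X_1,X_2,\dots)$ be the i.i.d.\ sequence from which the pool is filled, and let $\mathbf Q$ be the random sequence of the first $M$ queries. The second lemma says that a large bill requires an unlikely coincidence between $\mathbf Q$ and $X$.

\begin{lemma}\label{lem:count}
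There is a constant $C=C(\tau,\beta,\eps)$ with the following property. For every $\D$ and $M\ge2$ there is a function $\Xi(\mathbf q,X)\ge0$ such that:
\begin{enumerate}[label=(\alph*),noitemsep,topsep=2pt]
\item for every fixed sequence $\mathbf q$ of $M$ queries, $\E\,e^{\Xi(\mathbf q,X)}\le2$;
\item for any querying rules, with probability at least $1-\beta/4$, \ $\Pi_M\le\frac{1+3\eps}{2\tau}\,\Phi_M(\Xi(\mathbf Q,X))+C\ln M$.
\end{enumerate}
\end{lemma}

To see why, suppose that $k$ stages buy $b$ samples each, and let $n=kb$. About $\alpha b$ points of block $t$ fall in the hole $H_t$. By Lemma \ref{lem:hole}, almost all of them avoid every later hole. The sets $H_t\setminus\bigcup_{t'>t}H_{t'}$ are disjoint, so for fixed holes the expected number of such points, summed over all blocks, is at most $b$. Observing $\alpha n$ of them has probability roughly $k^{-\alpha n}$. Both lemmas are proved in Appendix \ref{app:pool}.

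\begin{theorem}[Cost of forking paths]\label{thm:upper}
There is a constant $C=C(\tau,\beta,\eps)$ such that, for all $M\ge2$ and $F\ge1$, if the first $M$ queries have at most $F$ paths, then
\[
\Prob{\Pi_M\le\frac{1+3\eps}{2\tau}\cdot\frac{\ln F}{\ln(e+\ln F/\ln M)}+C\ln M}\ge1-\beta .
\]
\end{theorem}
\begin{proof}
By Lemma \ref{lem:count}(a), Markov's inequality and a union bound over the paths, $\Xi(\mathbf Q,X)\le\ln F+\ln(4/\beta)$ with probability at least $1-\beta/2$. Substitute this into Lemma \ref{lem:count}(b), and use $\Phi_M(h+h')\le\Phi_M(h)+h'$ to absorb $\ln(4/\beta)$ into $C$.
\end{proof}

The same saving applies to the information measure of Russo and Zou \cite{RZ16}.

\begin{corollary}\label{cor:info}
Suppose that $\mathbf Q$ takes countably many values and has mutual information at most $h$ with $X$. Then there is an event $\mathcal G$ of probability at least $1-\beta$ such that $\E[\Pi_M\one_{\mathcal G}]\le\frac{1+3\eps}{2\tau}\Phi_M(h)+C\ln M$, where $C=C(\tau,\beta,\eps)$.
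\end{corollary}
\begin{proof}
The Donsker--Varadhan inequality and Lemma \ref{lem:count}(a) give $\E\,\Xi(\mathbf Q,X)\le h+\ln2$. Let $\mathcal G$ be the event in Lemma \ref{lem:count}(b), and apply Jensen's inequality to $\Phi_M$.
\end{proof}

\paragraph{Relationship to prior work on adaptive data analysis}
Checking an answer on a holdout, and paying only when the check fails, goes back to Dwork et al.\ \cite{DFHPRR15a,DFHPRR15b}. It underlies both \cite{WFRS18} and the Guess and Check framework of Rogers et al.\ \cite{RRSSTW20}. Lemma \ref{lem:check} is a variant that allows several guesses at once. Updating a hypothesis multiplicatively after a failed check is the method of Hardt and Rothblum \cite{HR10}. The closest mechanism to ours is that of Gribelyuk et al.\ \cite{GLLMWYZ26}, who reweight the sample itself after failed checks and thereby save a factor of $1/\tau$. They use differential privacy to ensure that good weights always exist. Our pool has no privacy protection, and the analyst may learn all of it. What is new here is to grow the pool in small blocks when good weights cease to exist, and to count the information needed to make this happen repeatedly.

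\section{Optimality}\label{sec:lower}

The leading term of Theorem \ref{thm:upper} cannot be reduced by any constant factor.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\X$ be infinite, with measurable singletons, and let $\eps\in(0,1)$. There is a constant $C=C(\tau,\eps)$ such that the following holds whenever $M\ge2$ and $C\ln M\le\ln F\le\sqrt M$. For every valid mechanism there are a distribution $\D$ and deterministic querying rules, whose first $M$ queries have at most $F$ paths, such that with probability at least $1-\beta-\eps$ the mechanism buys more than
\[
\frac{1-\eps}{2\tau}\cdot\frac{\ln F}{\ln(e+\ln F/\ln M)}
\]
samples in the first $M$ steps.
\end{theorem}

For a self-sustaining mechanism this is a lower bound on $\Gamma+\Pi_M$. Since $\eps$ is arbitrary, Theorems \ref{thm:upper} and \ref{thm:lower} give the formula in the abstract. The range of $F$ is essentially the whole range in which counting paths matters. Below it, Theorem \ref{thm:upper} gives $O(\log M)$, which even non-adaptive queries require. Above it, Theorem \ref{thm:lower} with $\ln F=\sqrt M$ gives $\Omega(\sqrt M/\log M)$, which is within logarithmic factors of the price of unrestricted adaptivity.

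The proof, in Appendix \ref{app:lower}, builds on the interactive fingerprinting attack of \cite{HU14,SU15}, with scores in the style of Tardos \cite{Tardos08}. That attack identifies the samples behind the answers and removes them from later queries. We make two changes to economize on paths. First, we attack only a subpopulation of probability just above $2\tau$, so that only about $2\tau n$ of the $n$ samples must be named. Second, we postpone removals and make them in batches of size $s$, where $s$ can be as large as order $\log M$. In the meantime the analyst asks one query for each way that the pending removals could be spread among $O(s)$ groups, and reads only the relevant answer. This costs $2^{O(s)}$ times as many queries and creates no new paths. Each removal then costs about $\ln(n/s)$ nats.

\section{An Alternative Approach: \EW}\label{sec:window}

Theorem \ref{thm:upper} bounds the combined bill of all users. It does not protect a slightly adaptive user from highly adaptive ones, who can distort the weights and cause her queries to miss. Nor does it include the guarantee of \cite{WFRS18} for autonomous users. \EW\ provides both guarantees, at the expense of the leading constant and a factor of $1/\tau$.

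Let $\lambda(t)$ be the largest power of two dividing $t$, and let $\Lambda(t)=\lambda(1)+\dots+\lambda(t)$. The mechanism buys one block per round, and a round ends at a miss. In round $t$ it guesses from the last $\lambda(t)$ blocks. Then $k$ rounds require only $k$ blocks, but the windows that must be overfit to end them have a total length of $\Lambda(k)=\Theta(k\log k)$ blocks. The surcharges are the increments of a concave function of this total length, so a user who overfits only short windows pays little. A second guess, from a noisy average over a dataset $R$, serves autonomous users.

Block sizes change by \emph{epochs}. Let $L_d=2^d\ell_1$. Step $i$ belongs to the smallest epoch $d\ge0$ with $\ell_i\le L_d$, so that $\ell_i\le L_d\le2\ell_i$.

\begin{algorithm}[H]
\caption{\EW$(\tau,\beta)$}
\begin{algorithmic}[1]
\STATE Set $\gamma=\tau/13$, \ $\Gamma=24\ell_1/\gamma^2$, and $\sigma_m^2=\gamma^2/(8\ln(8m^5/\beta))$ for each $m$
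\FOR{each epoch $d=0,1,\dots$}
\STATE Set $t=1$ and $v=\lceil L_d/\gamma^2\rceil$. Use $v_i=v$ throughout the epoch
\FOR{each query $q_i$ of the epoch}
\IF{$q_i$ is the first query of round $t$}
\STATE Buy a block $B_t$ of $v$ samples, and let $S_t=B_{t-\lambda(t)+1}\cup\dots\cup B_t$
\STATE If $t$ is a power of two (including $t=1$), replace $R$ by $tv$ new samples
\ENDIF
\STATE Let $c_i=R(q_i)+\xi_i$ with $\xi_i\sim\mathcal N(0,\sigma_{\abs R}^2)$, and let $G_i=[c_i\pm\gamma]\cup[S_t(q_i)\pm3\gamma]$
\STATE Label the component of $G_i^+$ containing $c_i$ by $c_i$, and any other component by $S_t(q_i)$
\STATE \textbf{Output:} $a_i=\CA(q_i,G_i)$. Charge the fee $72/(\gamma^2i)$
\IF{a miss is reported}
\STATE Charge the surcharge $24v\,[\psi(\Lambda(t))-\psi(\Lambda(t-1))]$, and set $t\gets t+1$
\ENDIF
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Cost for individual users]\label{thm:window}
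\EW\ is valid and self-sustaining. For any querying rules and any user $u_1<\dots<u_M$:
\begin{enumerate}[label=(\alph*),topsep=2pt]
\item if she has at most $F$ paths, then with probability at least $1-\beta$ her cost is at most
\[
\frac{72}{\gamma^2}(1+\ln M)+\frac{48}{\gamma^2}\cdot\frac{\ln F}{\ln\big(e+\ln F/(4\ell_{u_M})\big)};
\]
\item if she is autonomous, then with probability at least $1-\beta$ her cost is $O\big(\sqrt M\ln^2(\frac{M}{\tau\beta})/\tau^2\big)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:window}. The other users enter (a) only through the number of queries they make, and the bound is never worse in order than the union bound. For fixed $\tau$ and $\beta$ it matches Theorem \ref{thm:lower} up to a constant whenever $u_M\le\mathrm{poly}(M)$. The windows are the dyadic ones used in private counting \cite{DNPR10,CSS11}. Adding up an information cost over the nodes of a binary tree on the time axis is an idea from the data structure lower bounds of P\u{a}tra\c{s}cu and Demaine \cite{PD06}.

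\section{Potential applications}

Consider again the analyst of the introduction, who selects $r$ features out of $p$ and receives the loss of every candidate at every step. She makes at most $rp$ queries and has at most $p^r$ paths. Take $\tau$ fixed and $p\ge r^2$. Fresh data at each step, a union bound over paths, and a union bound over all models of size at most $r$ each use $\Theta(r\log p)$ samples. General adaptive mechanisms use $\tilde\Theta(\sqrt{rp})$. Our mechanisms charge her $O(r\log p/\log r)$, without being told her selection rule or where one step ends and the next begins. The same calculation covers a competition in which each round of submissions is determined by the winners of the previous rounds.

\EP\ also needs very little secrecy. The proofs of Theorems \ref{thm:valid} and \ref{thm:upper} never use that the current pool is hidden. Each block can therefore be published as training data when it is bought, provided that decisions based on published data are included in the count of paths. Only the $O(\log i)$ samples in $S$ and $V$ are then withheld at step $i$.

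\section{Conclusion and extensions}

When adaptivity is measured by the number of forking paths, its price is asymptotically smaller than the Bonferroni correction suggests, and Theorems \ref{thm:upper} and \ref{thm:lower} determine it to first order. The result is asymptotic for fixed $\tau$. We have not optimized the term $C\ln M$, whose constant is large, so the mechanisms are not practical as they stand.

Two questions about individual users remain. We obtain the constant $1/(2\tau)$ only for the total bill, and we do not know whether a database without accounts can guarantee it to each user. We also do not know whether $u_M$ can be replaced by $M$ in Theorem \ref{thm:window}(a), which would make a user's guarantee completely independent of other traffic.

\newpage
\appendix

\section{Proofs from Section \ref{sec:check}}\label{app:check}

\begin{proof}[Proof of Lemma \ref{lem:check}]
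For each $s\ge1$ let $Y^s$ be an independent infinite sample from $\D$. If $V$ is empty at the start of step $s$, fill it from $Y^s$ until it is next emptied.

For each $s$ define an auxiliary run, which agrees with the real run before step $s$. From step $s$ on, its subroutine never reports a miss, and outputs the label of the component of $G_i^+$ containing $\D(q_i)$, or $0$ if there is none. This run never reads $Y^s$. By Hoeffding's inequality, for each $i\ge s$ the average of its $i$th query over the first $v_i$ points of $Y^s$ is within $\gamma$ of the mean, except with probability $2e^{-\ell_i}$. By \eqref{eq:ell}, this holds for all pairs $s\le i$ with probability at least $1-\beta/6$. Assume that it does.

Suppose that $V$ is empty at the start of step $s$ of the real run. We claim that the real run and auxiliary run $s$ have the same queries and guesses up to and including the next miss. If they agree up to the query and guess of step $i\ge s$, then $\abs{z_i-\D(q_i)}\le\gamma$. If step $i$ is not a miss, then $[z_i\pm\gamma]\subseteq G_i^+$, so $z_i$ and $\D(q_i)$ lie in the same component and the two runs give the same output. The claim follows by induction, and so $\abs{z_i-\D(q_i)}\le\gamma$ at every step.

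Each output is thus either the label of a component containing $\D(q_i)$, or $z_i$ itself. In both cases it is within $\tau$ of $\D(q_i)$. At a miss, the interval $[z_i\pm\gamma]$ contains $\D(q_i)$ and is disjoint from $G_i$.
\end{proof}

\section{Proofs from Section \ref{sec:pool}}\label{app:pool}

\begin{proof}[Proof of Lemma \ref{lem:hole}]
Let $w_l$ be the weights just before the $l$th update of the stage, and let $m=\frac1r\sum_lw_l(g_l)$. At a miss, Lemma \ref{lem:check} shows that $\D(q_i)$ lies outside $[c_i\pm(\tau-5\gamma)]$, on the same side as $a_i=z_i$. Hence
\[
\D(g_l)-(1-\alpha)\,w_l(g_l)>\tau-5\gamma=\alpha/2+\gamma\qquad\text{for each }l.
\]
Averaging over $l$ gives $\D(f)>(1-\alpha)(m+\gamma)+\alpha/2$. On the other hand, $f\le1/2$, $\theta\le1/2$ and $\D(f>\theta)\le\alpha$, so $\D(f)\le(1-\alpha)\theta+\alpha/2$. Therefore $\theta>m+\gamma$.

Each $g_l$ takes values in $[-\frac12,\frac12]$, so Hoeffding's lemma gives
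\[
\frac1{\abs P}\sum_{x\in P}e^{4\gamma rf(x)}=\prod_{l=1}^rw_l\big(e^{4\gamma g_l}\big)\le e^{4\gamma rm+2\gamma^2r}.
\]
By Markov's inequality, at most $e^{-2\gamma^2r}\abs P$ points of the pool have $f\ge m+\gamma$. This is at most $\gamma b$ because the stage ended.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:count}]
\emph{Definition of $\Xi$.} Fix $\mathbf q$. A \emph{record} is a nonempty subset of $[M]$ with a sign attached to each element. We regard it as a list of misses and their update directions. The rule for ending a stage depends only on the indices of the misses, so a record determines the stages and the sizes of the blocks. We consider only records whose last miss ends a stage.

Suppose that such a record has $k$ stages. Let $B_t$ be the segment of $X$ bought at the end of stage $t$, and let $b_t$ be its length. The record and $\mathbf q$ also determine the holes $H_1,\dots,H_k$. Let $\alpha'=\alpha-2\gamma=2\tau(1-7\eps/6)$, and put
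\[
n=\sum_{t\le k}b_t,\qquad b^*=\max_{t\le k}b_t,\qquad y=\alpha'n,\qquad
H_t^\circ=H_t\setminus\bigcup_{t<t'\le k}H_{t'},\qquad N=\sum_{t\le k}\abs{B_t\cap H_t^\circ}.
\]
Of these quantities, only $N$ depends on $X$. Let $\Xi(\mathbf q,X)$ be the maximum of $0$ and of the numbers $y\ln\frac{y}{e^2b^*}$ over all records with $N\ge y$.

\emph{Part (a).} Fix a record. We may assume that $y\ge b^*$, since otherwise it does not affect $\Xi$. The variable $N$ is a sum of independent indicators. The sets $H_t^\circ$ are disjoint, so $\E N=\sum_tb_t\D(H_t^\circ)\le b^*$. The Chernoff bound gives $\Prob{N\ge y}\le(eb^*/y)^y$, so the record contributes at most $e^{-y}$ to $\E e^\Xi$. With sums over the indices in the record, we have $y\ge\gamma n\ge\gamma\sum_iv_i\ge\sum_i\ell_i$. Each index is either absent or has one of two signs, so by \eqref{eq:ell}
\[
\E e^{\Xi}\le1+\sum_{\text{records}}\ \prod_{i\in\text{record}}e^{-\ell_i}\le\prod_{i\ge1}\big(1+2e^{-\ell_i}\big)\le e^{\beta/6}\le2 .
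\]

\emph{Part (b).} If stage $t$ ends at step $i$, then $H_t$ and $b_t\ge v_i$ are determined before $B_t$ is drawn. So, conditionally on the past, $\abs{B_t\cap H_t}\ge(\alpha-\gamma)b_t$ except with probability $e^{-\ell_i}$. With probability at least $1-\beta/12-\beta/6$, this holds for every stage and the event of Lemma \ref{lem:check} holds too. Assume so.

Let $k$ be the number of stages finished by step $M$, let $n$ be the total size of their blocks, and let $x=n/\ln M$. If $k\ge1$, the misses of these stages form a record. A point of $B_t\cap H_t$ outside $H_t^\circ$ belongs to both the pool and the hole of a later stage $t'\le k$. By Lemma \ref{lem:hole} there are at most $\gamma n$ such points in all. Hence this record has $N\ge(\alpha-\gamma)n-\gamma n=y$.

Next we bound the fund at any step up to $M$. Constants below depend only on $\tau,\beta,\eps$, and $v_M=O(\ln M)$. Suppose that a stage has had $r\ge1$ misses and has fund $b$. If the fund before its latest miss was at most $\ln M$, then $b\le\ln M+Kv_M$. Otherwise $r\ge2$, and since the stage did not end at the previous miss, $e^{-2\gamma^2(r-1)}(n+1)>\gamma\ln M$. Then $r=O(\ln(e+x))$, and $b\le Krv_M$. In both cases
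\[
b\le C_1\ln M\cdot\ln(e+x)
\]
for a constant $C_1$. This bounds $b^*$, and it also bounds the fund of the unfinished stage.

It follows that, as $x\to\infty$,
\[
\frac{\Xi(\mathbf Q,X)}{\ln M}\ge\alpha'x\ln\frac{\alpha'x}{e^2C_1\ln(e+x)}=(1-o(1))\,\alpha'x\ln x ,
\]
uniformly in $M$. Applying $\psi$ gives $\Phi_M(\Xi(\mathbf Q,X))\ge(1-o(1))\,\alpha'n$. The surcharges are $1+1/K$ times the deposits, so they total at most
\[
(1+\eps)\big(x+C_1\ln(e+x)\big)\ln M=(1+\eps+o(1))\,n .
\]
For $\eps\le1/10$ we have $1+\eps<(1+3\eps)(1-7\eps/6)=(1+3\eps)\alpha'/(2\tau)$. So there is a constant $x_0$ such that, for $x\ge x_0$, the surcharges total at most $\frac{1+3\eps}{2\tau}\Phi_M(\Xi(\mathbf Q,X))$. For $x<x_0$, which includes the case $k=0$, they total $O(\ln M)$. The fees add $O(\ln M)$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Let $h=\ln F/\ln M$. In this section asymptotic notation refers to $h\to\infty$ with $\tau$ and $\eps$ fixed, uniformly over $M\ge\max\{2,\ln^2F\}$. Note that $h\to\infty$ forces $F,M\to\infty$. We take $h$ sufficiently large, which determines the constant $C$.

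Fix $\delta\le\min\{\eps\tau/4,\,(1-2\tau)/7\}$ with $1/\delta$ a positive integer, and let $\mu=2\tau+7\delta\le1$. Define
\[
n=\Big\lfloor\frac{1-\eps}{2\tau}\Phi_M(\ln F)\Big\rfloor,\qquad
m=\lceil(\mu+\delta)n\rceil,\qquad
T=\Big\lceil\frac{150n^2\ln n}{\delta^2}\Big\rceil,\qquad
s=\Big\lfloor\delta\log_2\frac MT\Big\rfloor .
\]

\begin{lemma}\label{lem:params}
We have $n\to\infty$, \ $1\le s\le m$, \ $\ln(m/s)\le(1+o(1))\ln h$, and $(\ln T)/s=o(\ln h)$.
\end{lemma}
\begin{proof}
Both $m$ and $n$ are $\Theta(\ln F/\ln h)=\Theta(h\ln M/\ln h)$. Hence $n\to\infty$, $s\le m\le\ln F$, and $T\le\ln^3F$. If $M\le\ln^6F$, then $\ln h=(1-o(1))\ln\ln F$. So $T=O(\ln^2F/\ln\ln F)=o(M)$ and $s\to\infty$, and the claims follow from $\ln m\le\ln\ln F$ and $\ln T\le3\ln\ln F$. If $M>\ln^6F$, then $T\le\sqrt M$ and $s=\Theta(\ln M)$. So $m/s=O(h)$ and $(\ln T)/s=O(1)$.
\end{proof}

\paragraph{The distribution}
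Take $s/\delta$ groups of $\lceil m/s\rceil$ individuals each. Let $N$ be the total number of individuals, so that $m\le\delta N\le2m$. Let $\mathcal W$ be the family of unions of fewer than $s$ groups. Each member of $\mathcal W$ has at most $\delta N$ individuals, and $\abs{\mathcal W}\le2^{s/\delta}\le M/T$.

Give each individual $j\in[N]$ an independent uniform key $\kappa_j\in\{0,1\}^M$. Identify $\{\bot\}\cup([N]\times\{0,1\}^M)$ with a subset of $\X$. The distribution $\D$ gives probability $\mu/N$ to each point $(j,\kappa_j)$ and probability $1-\mu$ to $\bot$.

\paragraph{The queries}
For each $i\le M$, independently, draw a bias $\pi_i$. With probability $1/3$ each, it is \emph{low} ($\pi_i=\delta$), \emph{high} ($\pi_i=1-\delta$), or \emph{interior} (uniform on $(\delta,1-\delta)$). Given $\pi_i$, draw independent bits $y_{ij}\sim\mathrm{Bernoulli}(\pi_i)$ for $j\in[N]$, and let $c_{ij}=y_{ij}\oplus\kappa_j(i)$. The keys, biases and bits are the coins of the attack. The $i$th query is specified by a \emph{live set} $U_i\subseteq[N]$:
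\[
q_i(j,\kappa)=\one[j\in U_i]\cdot\big(c_{ij}\oplus\kappa(i)\big),
\]
and $q_i=0$ elsewhere. Thus $\D(q_i)=\frac\mu N\sum_{j\in U_i}y_{ij}$.

The analyst keeps scores $Z_j$, initially zero, and a set $R$ of removed individuals, initially empty. Let $\theta=\frac2\delta\sqrt{T\ln n}$, and call $A=\{j:Z_j>\theta\}$ the accused set. There are $T$ phases, each consisting of the following steps.
\begin{enumerate}[itemsep=1pt,topsep=3pt]
\item For each $W\in\mathcal W$, in a fixed order, ask a query with live set $[N]\setminus(R\cup W)$.
\item The \emph{scored} query of the phase is the one whose $W$ is the union of the groups that meet $A\setminus R$. Let $i$ be its index and let $\chi_i=\one[a_i>\tau+2\delta]$. If $\pi_i$ is interior, add $\chi_i\frac{y_{ij}-\pi_i}{\pi_i(1-\pi_i)}$ to $Z_j$ for each $j\in U_i$.
\item If now $\abs A>m$, \emph{freeze}: skip steps 2 and 3 in all later phases. Otherwise, if $\abs{A\setminus R}\ge s$, set $R=A$.
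\end{enumerate}
This uses at most $M$ queries, and any remaining queries are identically zero. Until a freeze, each phase starts with $\abs{A\setminus R}<s$, so the scored query exists. Its live set contains no accused individual and has size at least $(1-2\delta)N$. Each change in a score is at most $1/\delta$ in absolute value, and an accused individual's score never changes again. Hence at all times
\begin{equation}\label{eq:cap}
Z_j\le\theta+1/\delta\le\tfrac3\delta\sqrt{T\ln n}.
\end{equation}

\begin{lemma}\label{lem:paths}
The attack has at most $F$ paths.
\end{lemma}
\begin{proof}
Given the coins, the queries are determined by the value of $R$ in each phase. Whatever the answers are, $R$ grows at most $k=\lfloor m/s\rfloor$ times and ends with at most $m$ elements. Its evolution is specified by its final value, a list of $k$ phases, and for each element the position in the list of the phase in which it was added. So there are at most $2^NT^kk^m$ paths. By Lemma \ref{lem:params}, the logarithm of this number is at most
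\[
O(m)+m\,\frac{\ln T}s+m\ln\frac ms\le(1+o(1))\,m\ln h\le(1+o(1))\,\frac{2\tau+8\delta}{2\tau}\,(1-\eps)\ln F .
\]
Since $\delta\le\eps\tau/4$, the right side is at most $(1+o(1))(1-\eps^2)\ln F\le\ln F$.
\end{proof}

\begin{lemma}\label{lem:attack}
Consider any algorithm that receives $n$ samples from $\D$ in advance and no others. With probability $1-o(1)$, taken also over the coins of the attack, one of its answers has error greater than $\tau$.
\end{lemma}
\begin{proof}
Let $J$ be the set of individuals in the sample. Then $\abs J\le n$, and by Hoeffding's inequality $\abs J\le m$ with probability $1-o(1)$. Let $\mathcal H_i$ consist of the algorithm's coins, its samples, and all $\pi_l,y_{lj},c_{lj}$ with $l<i$. It determines $U_i$ and whether query $i$ is scored. Given $\mathcal H_i$, the variables $\pi_i$ and $(y_{ij})_j$ have their original distribution. Moreover, $(c_{ij})_{j\notin J}$ is uniform and independent of them, because it is masked by unused key bits. So, given $\mathcal H_i$, the answer $a_i$ is a function of $(y_{ij})_{j\in J\cap U_i}$ and of independent randomness.

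\emph{No false accusations.} It follows that for $j\notin J$ the score $Z_j$ is a martingale along the at most $T$ scored queries. By the maximal Azuma inequality, it ever exceeds $\theta$ with probability at most $\exp(-\theta^2\delta^2/(2T))=n^{-2}$. Since $N=O(n)$, with probability $1-o(1)$ we have $A\subseteq J$ throughout and the attack never freezes.

\emph{Accurate answers distinguish low from high.} By Hoeffding's inequality, every scored query has $\abs{\frac1N\sum_{j\in[N]}y_{ij}-\pi_i}\le\delta$, except with probability $2Te^{-2\delta^2N}=o(1)$. In that case a low scored query has $\D(q_i)\le2\delta$, and a high one has $\D(q_i)\ge\mu(1-4\delta)\ge2\tau+3\delta$. An accurate answer then gives $\chi_i=0$ for a low query and $\chi_i=1$ for a high one. Also, with probability $1-o(1)$, at least $0.3T$ scored queries are high.

\emph{Distinguishing raises the scores in $J$.} For a scored query, let $\phi(\pi)=\E[\chi_i\mid\mathcal H_i,\pi_i=\pi]$, which is a polynomial in $\pi$. Differentiating the product measure gives
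\[
\phi'(\pi)=\E\Big[\chi_i\sum_{j\in J\cap U_i}\frac{y_{ij}-\pi}{\pi(1-\pi)}\ \Big|\ \mathcal H_i,\ \pi_i=\pi\Big].
\]
Let $\Delta_i$ be the change in $\sum_{j\in J}Z_j$ caused by this query. Integrating over the interior biases gives $\E[\Delta_i\mid\mathcal H_i]=\frac{\phi(1-\delta)-\phi(\delta)}{3(1-2\delta)}$. Therefore
\[
\eta_i=(1-2\delta)\Delta_i-\chi_i\big(\one[\pi_i\text{ is high}]-\one[\pi_i\text{ is low}]\big)
\]
has conditional mean zero. Its conditional second moment is at most $n/(\delta(1-\delta))\le2n/\delta$. By Chebyshev's inequality, the sum of the $\eta_i$ over scored queries is at most $T/20$ in absolute value, except with probability $800n/(\delta T)=o(1)$.

Suppose that all of these events hold and that all answers are accurate. Then $\sum_{j\in J}Z_j\ge0.3T-T/20=T/4$ at the end of the attack. By \eqref{eq:cap}, $T/4\le\frac{3n}\delta\sqrt{T\ln n}$, that is, $T\le144n^2\ln n/\delta^2$. This contradicts the choice of $T$.
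\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Given a valid mechanism, consider the algorithm that simulates it using $n$ samples, and answers $0$ from the moment it requests another. If the mechanism buys at most $n$ samples in the first $M$ steps, the two give the same answers. For each value of the attack's coins, the mechanism errs with probability at most $\beta$. By Lemma \ref{lem:attack}, it therefore buys at most $n$ samples with probability at most $\beta+o(1)\le\beta+\eps$. Fix a value of the coins for which this bound holds. That value determines $\D$ and deterministic querying rules, which have at most $F$ paths by Lemma \ref{lem:paths}.
\end{proof}

\section{Guarantees of \EW}\label{app:window}

\begin{lemma}\label{lem:ruler}
For every integer $k\ge0$, \ $k/6\le\psi(\Lambda(k))\le2k$.
\end{lemma}
\begin{proof}
Let $k\ge1$. We have $\Lambda(k)=k+\sum_{a=1}^{\lfloor\log_2k\rfloor}2^{a-1}\lfloor k/2^a\rfloor$, and each summand lies in $[k/4,k/2]$. Hence $\frac k4\log_2(k+1)\le\Lambda(k)\le k+\frac k2\log_2k$. Also $k\le\Lambda(k)\le k^2$, so $\ln(e+k)\le\ln(e+\Lambda(k))\le2\ln(k+1)$. Dividing gives both bounds, since $8\ln2<6$ and $2\ln2>1$.
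\end{proof}

Give a miss in round $t$ of epoch $d$ the \emph{weight} $\lambda(t)L_d$. Although the windows overlap, the next lemma shows that the costs of overfitting them add up.

\begin{lemma}\label{lem:weights}
If a user has at most $F$ paths, then with probability at least $1-\beta$ her misses have total weight at most $\ln F$.
\end{lemma}
\begin{proof}
Extend the blocks of each epoch to an infinite i.i.d.\ sequence, and let $S_t'=B_{t+1}\cup\dots\cup B_{t+\lambda(t)}$. When $q_i$ is asked in round $t$, no part of $S_t'$ has been read. So with probability at least $1-\beta/6$, every step has $\abs{S_t'(q_i)-\D(q_i)}\le\gamma$. If the event of Lemma \ref{lem:check} also holds, then every miss satisfies $\abs{S_t(q_i)-\D(q_i)}>3\gamma$, and hence
\begin{equation}\label{eq:split}
\abs{S_t(q_i)-S_t'(q_i)}>2\gamma .
\end{equation}

Fix one path of the user and a nonempty set of her indices. Assign to each index $i$ in the set a round $t_i\le i$, with distinct rounds for indices in the same epoch. Let $d_i$ be the epoch of $i$. We claim that \eqref{eq:split} holds for all of these fixed queries and rounds with probability at most
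\begin{equation}\label{eq:product}
\prod_i2\exp\big(-2\lambda(t_i)L_{d_i}\big).
\end{equation}
Different epochs use independent blocks, so consider one epoch. The sets $S_t$ and $S_t'$ are the two halves of the dyadic interval of blocks $(t-\lambda(t),t+\lambda(t)]$, and distinct rounds give distinct intervals. Take a shortest interval among those chosen, and permute its samples uniformly at random. This preserves the joint distribution of the samples. It does not affect \eqref{eq:split} for any other chosen interval, since each of them is disjoint from this one or contains it within one half. For the permuted interval, \eqref{eq:split} says that the average over a random half differs from the average over the whole by more than $\gamma$. By Hoeffding's inequality for sampling without replacement, this has conditional probability at most $2\exp(-2\gamma^2\lambda(t)v)\le2\exp(-2\lambda(t)L_d)$. Removing this interval and using induction proves the claim.

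If the total weight $\sum_i\lambda(t_i)L_{d_i}$ exceeds $\ln F$, then \eqref{eq:product} is at most $F^{-1}\prod_i2e^{-\ell_i}$. Summing over all paths, sets and assignments gives at most $\prod_{i\ge1}(1+2ie^{-\ell_i})-1\le e^{\beta/6}-1\le\beta/3$. The total failure probability is at most $2\beta/3$.
\end{proof}

\begin{lemma}\label{lem:gauss}
Let $R\sim\D^m$, and answer $M$ adaptively chosen queries by $R(q)+\xi$, with independent $\xi\sim\mathcal N(0,\sigma_m^2)$. If
\begin{equation}\label{eq:large}
m\ge3000\sqrt M\ln(8m^5/\beta)/\gamma^2,
\end{equation}
then with probability at least $1-\beta/m^2$ all answers are within $\gamma$ of the true means.
\end{lemma}
\begin{proof}
This is the standard argument, as in \cite{WFRS18}. Let $L=\ln(8m^5/\beta)$ and $\rho=M/(2m^2\sigma_m^2)$. By \eqref{eq:large}, $\rho\le4\gamma^2/(3000^2L)$, so $\rho+2\sqrt{\rho L}\le\gamma/26$. By Proposition \ref{prop:gauss}, each query is chosen in a $(\gamma/26,e^{-L})$-differentially private way. Condition \eqref{eq:large} also allows us to apply Proposition \ref{prop:transfer}, which shows that each query has $\abs{R(q)-\D(q)}\le\gamma/2$ except with probability $2704e^{-L}/\gamma^2\le me^{-L}$. Each noise value is at most $\gamma/2$ in absolute value except with probability $2e^{-L}$. A union bound over $M\le m^2$ queries finishes the proof.
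\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:window}]
\emph{Validity.} We have $G_i^+=[c_i\pm3\gamma]\cup[S_t(q_i)\pm5\gamma]$. The component containing $c_i$ lies within $13\gamma=\tau$ of $c_i$, and any other component lies within $5\gamma$ of $S_t(q_i)$. So the labels are legal and Lemma \ref{lem:check} applies.

\emph{Sustainability.} An epoch with $k$ misses so far has bought at most $(k+1)v$ samples for $V$, $(k+1)v$ for blocks, and $(2k+1)v$ for $R$. By Lemma \ref{lem:ruler}, its surcharges total $24v\,\psi(\Lambda(k))\ge4kv$. This leaves at most $3v\le6L_d/\gamma^2$ unpaid in epoch $d$. Over all epochs up to step $i$, the unpaid amount is at most $24\ell_i/\gamma^2=\Gamma+72\gamma^{-2}\ln i$, which the initial budget and the fees cover.

\emph{Part (a).} The user's fees total at most $72\gamma^{-2}(1+\ln M)$. Let $W_d$ be the sum of $\lambda(t)$ over her misses in epoch $d$. Her surcharges in that epoch are $24v$ times the increments of $\psi$ over disjoint intervals of total length $W_d$. By concavity they total at most $24v\,\psi(W_d)\le48\gamma^{-2}L_d\,\psi(W_d)$. Let $\bar L$ be the sum of $L_d$ over the epochs up to that of $u_M$, so that $\bar L\le4\ell_{u_M}$. By Jensen's inequality and Lemma \ref{lem:weights}, with probability at least $1-\beta$,
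\[
\sum_dL_d\,\psi(W_d)\le\bar L\,\psi\Big(\frac{\sum_dL_dW_d}{\bar L}\Big)\le\frac{\ln F}{\ln(e+\ln F/\bar L)}\le\frac{\ln F}{\ln(e+\ln F/(4\ell_{u_M}))}.
\]

\emph{Part (b).} Call a copy of $R$ \emph{large} if its size $m$ satisfies \eqref{eq:large}. Fix an epoch and a round that would buy a large copy, and condition on the history before that purchase. Consider an auxiliary interaction in which each remaining query of the user receives the answer $R(q_i)+\xi_i$ and is charged only the fee. It does not involve the other users, because she is autonomous. By Lemma \ref{lem:gauss}, all of its answers are within $\gamma$ of the true means, except with probability $\beta/m^2$. The copy bought in round $2^a$ of epoch $d$ has $m\ge2^{a+d+1}$, so these probabilities sum to at most $\beta/2$.

Assume that none of these failures occurs and that the event of Lemma \ref{lem:check} holds. If $\abs{c_i-\D(q_i)}\le\gamma$, then $z_i\in[c_i\pm2\gamma]$, so step $i$ is not a miss and its answer is $c_i$. By induction, the user's real interaction agrees with the auxiliary one for as long as a large copy is in use, and she pays no surcharge during that time.

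Every copy that is not large has size at most $m^*=O\big(\sqrt M\ln(\frac M{\tau\beta})/\tau^2\big)$. A round $t$ that uses such a copy has $tv\le2m^*$. By Lemma \ref{lem:ruler}, the surcharges of these rounds total at most $96m^*$ in each epoch. They occur only in epochs with $2^d\le m^*$, and there are $O(\ln\frac M{\tau\beta})$ of those. Adding the fees gives the stated bound.
\end{proof}

\section{Relevant Results in Probability and Differential Privacy}\label{app:facts}

We use the following standard inequalities. For the first two, see \cite{Hoeffding63}.
\begin{itemize}[itemsep=1pt,topsep=3pt]
\item (Hoeffding's lemma) If $Y$ takes values in an interval of length $1$, then $\E e^{\eta Y}\le e^{\eta\E Y+\eta^2/8}$.
\item (Hoeffding's inequality) The average of $n$ variables in $[0,1]$, drawn independently or without replacement from a finite population, exceeds its mean by $\gamma$ with probability at most $e^{-2\gamma^2n}$. The same holds for the lower tail.
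\item (Chernoff) If $N$ is a sum of independent indicators and $\E N\le b\le y$, then $\Prob{N\ge y}\le(eb/y)^y$.
\item (Maximal Azuma) A martingale that starts at $0$ and has $T$ increments bounded by $c$ in absolute value ever exceeds $\theta$ with probability at most $e^{-\theta^2/(2Tc^2)}$.
\item (Donsker--Varadhan) If $\Xi\ge0$ and $\E e^{\Xi(\mathbf q,X)}\le c$ for every fixed $\mathbf q$, then $\E\,\Xi(\mathbf Q,X)\le\mathrm I(\mathbf Q;X)+\ln c$.
\end{itemize}

\begin{proposition}[\cite{BS16}]\label{prop:gauss}
Answer $M$ adaptively chosen statistical queries on $m$ samples by adding independent $\mathcal N(0,\sigma^2)$ noise to their averages, and let $\rho=M/(2m^2\sigma^2)$. The transcript is $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-differentially private for every $\delta\in(0,1)$.
\end{proposition}

\begin{proposition}[Theorem 8 in \cite{DFHPRR15b}; see also \cite{BNSSSU16}]\label{prop:transfer}
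Suppose that a query $q$ is computed from $R\sim\D^m$ by an $(\eps,\delta)$-differentially private algorithm, and that $m\ge2\ln(8/\delta)/\eps^2$. Then $\Prob{\abs{R(q)-\D(q)}>13\eps}\le\frac{2\delta}\eps\ln\frac2\eps$.
\end{proposition}

Finally, we verify the properties of $\psi$. With $u=e+w\ge e$,
\[
\psi'(w)=\frac{u\ln u-(u-e)}{u\ln^2u}>0,\qquad
\psi''(w)=\frac{2(u-e)-(u+e)\ln u}{u^2\ln^3u}<0 .
\]
The second inequality follows from $\ln x\ge2(x-1)/(x+1)$ for $x\ge1$, applied to $x=u/e$.

\end{document}
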